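# The Optimal Additive Guarantee for Label Flipping Is n/2 − Θ(n/log n), Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data can be made more individually fair by flipping labels until similar examples rarely disagree. The iFlipper system of Zhang et al. does this under a hard limit $m$ on the total disagreement, and bounds the number of flips it makes beyond the optimum. We determine how far such an additive guarantee can be improved.

On $n$ examples with binary labels, giving everyone the majority label makes at most $n/2$ extra flips, and iFlipper can make $(n-3)/2$. We first prove that, unless FPT = W[1], every deterministic polynomial-time algorithm makes $n/2-O(n/\log n)$ extra flips on some inputs. This holds even on 20-nearest-neighbor graphs in $O(\log n)$ dimensions. We then match the bound with a polynomial-time algorithm that makes at most $n/2-\Omega(n/\log n)$ extra flips for arbitrary nonnegative similarities. In addition, if sets of up to six times the optimal number of flips have constant edge expansion, the algorithm makes only $O(m\log n)$ extra flips. This logarithm is also necessary unless FPT = W[1].

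## 1 Introduction

A model trained on biased labels tends to reproduce the bias, so it is natural to repair the labels before training. Individual fairness [5] suggests what to repair: pairs of similar examples with different labels. Zhang, Tae, Park, Chu, and Whang [19] formalize this on a weighted similarity graph. The *total error* of a labeling is the weight of the edges whose endpoints disagree. The goal is to bring it down to a limit $m$ with as few flips as possible. Their system, iFlipper, rounds a linear program (LP), always meets the limit, and comes with an instance-dependent additive bound on its flips.

What is the best additive guarantee that an efficient algorithm can offer? Giving every example the majority label has zero error and uses at most $n/2$ flips, but destroys all the information in the labels. The question is therefore how much of this information can be saved in the worst case.

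We show that, unless FPT = W[1], *the answer is $\Theta(n/\log n)$ labels*. For instance, suppose that the classes have equal size and that $\sqrt n$ flips suffice. A polynomial-time algorithm can then always keep a $1/2+\Omega(1/\log n)$ fraction of the labels. Under the same complexity assumption, none can always keep more than a $1/2+O(1/\log n)$ fraction.

The logarithm has a common cause in both directions. In the hard instances, flips must propagate through layers of expanders, growing by a constant factor per layer. A well-chosen starting set stays small for $\Theta(\log n)$ layers, but such a set is hard to find. Conversely, if rounding a strengthened LP flips too much, there is a flow that accounts for almost the entire error limit. We use this flow to cover the extra flips by small sets of total boundary $O(m\log n)$. An $\Omega(1/\log n)$ fraction of them then fits within the limit.

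The paper proceeds as follows.

- We state the results and show that iFlipper can be almost as bad as the majority labeling (Section 2).
- We prove the lower bound, for both types of similarity graph used in [19] (Section 3).
- We give the matching algorithm and its guarantee on expanding graphs (Section 4).

## 2 Problem Definition

### 2.1 Preliminaries

An instance consists of a set $V$ of $n\ge2$ examples, labels $y\in\{0,1\}^V$, symmetric rational similarities $W_{uv}\ge0$, and a limit $m$. We assume $m>0$, since for $m=0$ it is optimal to take the majority label in each connected component. Let $Y_i=\{v:y_v=i\}$. For $x\in[0,1]^V$, let

$$\mathrm{err}(x)=\sum_{\{u,v\}}W_{uv}|x_u-x_v|,\qquad \mathrm{flips}(x)=\sum_v|x_v-y_v|.$$

Summing the error over ordered pairs would only rescale $m$. We identify sets with their indicator vectors, so that

$$\mathrm{err}(x)=\int_0^1\mathrm{err}(\{x>t\})\,dt. \tag{1}$$

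The same identity holds for $\mathrm{flips}$.

**Definition 1 (Excess).** A labeling $z\in\{0,1\}^V$ is *feasible* if $\mathrm{err}(z)\le m$. Let OPT be the least number of flips in a feasible labeling. The *excess* of a feasible $z$ is $\mathrm{flips}(z)-\mathrm{OPT}$.

**Definition 2 (Expansion).** The graph is *$\gamma$-expanding up to size $s$* if $\mathrm{err}(S)\ge\gamma|S|$ whenever $|S|\le s$.

**Expanders.** For every sufficiently large even $N$, one can construct in deterministic polynomial time a simple 19-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most 9 [1, Theorem 1.3]. We call this graph an *expander*. At least $5|A|$ edges leave every set $A$ containing at most half of its vertices.

We also use the expander mixing lemma. Let $Q$ be a symmetric stochastic $N\times N$ matrix whose nontrivial eigenvalues have absolute value at most $\lambda$. For sets $A,A'$ of densities $u,u'$,

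$$\left|\tfrac1N\mathbf 1_A^{\top}Q\mathbf 1_{A'}-uu'\right|\le\lambda\sqrt{u(1-u)u'(1-u')}. \tag{2}$$

### 2.2 The Best Additive Guarantee

All algorithms in this paper are deterministic. The standard assumption FPT ≠ W[1] says that $\kappa$-cliques in $\nu$-vertex graphs cannot be found in time $f(\kappa)\nu^{O(1)}$ for a computable $f$. It follows from the Exponential Time Hypothesis (ETH).

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, unless FPT = W[1], no polynomial-time algorithm distinguishes the following cases.*

- *Yes: $\mathrm{OPT}\le n^\varepsilon$.*
- *No: every feasible labeling gives the same label to all but $Cn/\log n$ examples.*

*This holds even if $|Y_0|=|Y_1|$, $m=\Theta(n/\log n)$, and the graph is unweighted, 20-regular, and $\frac1{15}$-expanding up to size $m/4$. The graph can also be required to be both the 20-nearest-neighbor graph and a threshold graph of given points in $\mathbb R^{O(\log n)}$.*

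In the No case, every feasible labeling makes at least $n/2-Cn/\log n$ flips. An algorithm with excess at most $n/2-2Cn/\log n$ on the Yes instances would therefore distinguish the two cases. The next theorem shows that the term $n/\log n$ has the right order.

**Theorem 2.** *Let $\sigma=n/(20000\ln 4n)$. A polynomial-time algorithm returns, on every instance, a feasible labeling with excess at most $n/2-\sigma$. If $\mathrm{OPT}\le\sigma$, it makes at most $n/2-\sigma$ flips.*

**Theorem 3.** *If the graph is $\gamma$-expanding up to size $6\,\mathrm{OPT}$, the same algorithm has excess at most $448\,(m/\gamma)\ln 4n$.*

The Yes instances of Theorem 1 satisfy this hypothesis with $\gamma=1/15$ and have $m\log n=\Theta(n)$. Hence the logarithm in Theorem 3 cannot be replaced by $o(\log n)$ unless FPT = W[1].

### 2.3 Baseline Algorithms

**Majority Labeling.** The better of the two constant labelings is feasible and makes at most $n/2$ flips.

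**iFlipper.** This algorithm minimizes $\mathrm{flips}(x)$ over $x\in[0,1]^V$ subject to $\mathrm{err}(x)\le m$. It converts the optimum to one with a single fractional value and rounds that value in a direction that does not increase the error. It then undoes single flips while the limit allows.

**Example 1.** Take a path on $n=2j+1$ nodes, where $j\ge3$. The first $j$ nodes have label 1 and the others have label 0. The edge between nodes $j-1$ and $j$ has weight $n$, and all other edges have weight $n+1$. Let $m=n$. Flipping node $j$ shows that $\mathrm{OPT}=1$.

Over binary labelings, $\mathrm{flips}+\frac{j}{n+1}\mathrm{err}$ has minimum $j$, attained only by $y$ and the all-zero labeling. By (1), the unique LP optimum is $\frac n{n+1}y$, which iFlipper rounds to zero. Undoing any single flip cuts an edge of weight $n+1>m$. The excess is thus $(n-3)/2$. In comparison, Theorem 3 applies with $\gamma=n/6$ and gives excess $O(\log n)$.

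## 3 The Lower Bound

The reduction has three steps. We hide a small dense set in a hypergraph (Section 3.1). We then build a weighted graph in which, without such a set, any reduction of the error erases almost all the labels of one class (Section 3.2). Finally, we remove the weights and supply feature vectors (Section 3.3).

Fix $\delta\le\varepsilon/23$ such that $1/\delta$ is a positive integer.

### 3.1 From Cliques to a Density Gap

For a hypergraph, let $e(S)$ count the hyperedges contained in $S$, with multiplicity.

**Lemma 4.** *Consider an $r$-uniform, $\Delta$-regular hypergraph on a set $X$ of $N$ vertices, together with positive integers $a,b$. Assume that $N$ is even and sufficiently large, $r\ge2$, and $a,b,r,\Delta\le N^\delta$. Unless FPT = W[1], no polynomial-time algorithm distinguishes the following cases.*

- *Yes: some $S$ with $|S|\le N^\delta$ has $b\,e(S)>a|S|$.*
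- *No: every $S$ with $|S|\le N^{1-\delta}$ has $b\,e(S)\le a|S|$.*

The proof is in Appendix A. It encodes a clique as a sum of hashes of its vertices.

### 3.2 From a Density Gap to a Layered Graph

Let $Q$ be the random-walk matrix of an expander on $X$. Its nontrivial eigenvalues have absolute value below $1/2$. Put

$$L=\lceil\delta\log_2N\rceil,\qquad M=19^{2L},\qquad F=MN.$$

Note that $M\ge N^{4\delta}\ge b\Delta N^{2\delta}$. Let $Q_0=Q^{2L}$, and let $Q_i=Q$ for $0<i<L$.

The graph has nodes $s,t,t'$, one node per hyperedge, and layers $X_0,\dots,X_L$, each a copy of $X$. Its edges have the following integer weights. The orientations are used only in the analysis.

| Edge | Weight |
|---|---|
| $s\to e$, for a hyperedge $e$ | $(r-1)b$ |
| $e\to v$, for $v\in X_0$ belonging to $e$ | $b$ |
| $s\to v$, for $v\in X_0$ | $M+a-b\Delta$ |
| $u\to v$, for $u\in X_i$ and $v\in X_{i+1}$ (*step $i$*) | $M(Q_i)_{uv}$ |
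| $v\to t$, for $v\in X_L$ | $M$ |

Let $\omega$ be the total weight in the first four rows, and join $t$ to $t'$ with weight $\omega$. The weights in the third row lie in $[0.9M,1.1M]$, and $LF\le\omega\le(L+2)F$. Give label 0 to $t,t'$ and label 1 to all other nodes. The initial error is $F$.

The *volume* of a node is its weighted degree. Each class has total volume $2\omega+F$. A layer node has volume in $[2M,3M]$, and $s$ has volume in $[0.9F,2F]$. The hyperedge nodes together have volume at most $2b\Delta N\le F$.

We first record how much the steps contribute to a cut. Let a set $T$ have density $u_i$ in $X_i$. Since $Q_i$ is doubly stochastic, step $i$ contributes at least $F|u_i-u_{i+1}|$ to $\mathrm{err}(T)$. By (2) and the AM–GM inequality, it also contributes at least

$$\tfrac F2\,[\,u_i(1-u_{i+1})+u_{i+1}(1-u_i)\,].$$

Consequently,

$$\text{if all }u_i\le0.6,\text{ the steps contribute at least }\tfrac F5\textstyle\sum_iu_i. \tag{3}$$

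**Lemma 5.** *The layered graph has the following properties.*

1. *In the Yes case, flipping nodes of total volume $o(N^{23\delta})$ brings the error below $F$.*
2. *In the No case, in every labeling with error below $F$, the nodes labeled differently from $t$ have volume at most $18F$.*
3. *Every set $T$ of volume at most $F/2$ has $\mathrm{err}(T)\ge\mathrm{vol}(T)/15$.*

*Proof.* Consider a set $Z$ that contains $t,t'$ but not $s$. Let $Z_0=Z\cap X_0$, let $Z_E$ be its set of hyperedge nodes, and let $\mathrm{out}(Z)$ be the weight of the edges oriented out of $Z$. Incoming minus outgoing weight equals $F$ at $t$, $a$ on $X_0$, $-b$ at hyperedge nodes, and zero on the other layers. Therefore

$$\mathrm{err}(Z)=F+a|Z_0|-b|Z_E|+2\,\mathrm{out}(Z). \tag{4}$$

**Part 1.** Let $Z$ consist of the dense set $S\subseteq X_0$, the hyperedges inside $S$, all nodes reachable from $S$, and $t'$. Then $\mathrm{out}(Z)=0$, so (4) gives $\mathrm{err}(Z)<F$. Each layer contains at most $19^{3L}|S|$ nodes of $Z$, and $Z_E$ has volume at most $M|S|$. Giving label 0 to $Z$ thus flips volume at most

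$$3M(L+2)19^{3L}N^\delta=o(N^{23\delta}),$$

where we use $5\log_219<22$.

**Part 2.** Let $Z$ be the set of nodes labeled like $t$. It contains $t'$, because $\omega\ge F$. Let $u_i$ be the fraction of $X_i$ outside $Z$. The volume outside $Z$ is at most $3F+3F\sum_iu_i$, so it suffices to prove $\sum_iu_i\le5$.

*Case 1: $s\notin Z$.* Let $o_iF$ be the weight of the edges of step $i$ oriented out of $Z$. A hyperedge in $Z_E$ that is not contained in $Z_0$ adds at least $b$ to $\mathrm{out}(Z)$. Hence (4) implies

$$a|Z_0|+2F\sum_io_i<b\,e(Z_0)\le b\Delta N.$$

This gives $\sum_io_i\le N^{-2\delta}$. Since we are in the No case, it also gives $1-u_0>N^{-\delta}$.

The nontrivial eigenvalues of $Q_0$ are at most $N^{-2\delta}$ in absolute value. By (2),

$$o_0\ge(1-u_0)u_1-N^{-2\delta},$$

so $u_1\le2N^{-\delta}$. Double stochasticity gives $u_{i+1}\le u_i+o_i$. Thus $u_i\le3N^{-\delta}$ for every $i\ge1$, and $\sum_iu_i\le2$.

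*Case 2: $s\in Z$.* Counting the edges at $s$, in the steps, and at $t$ gives

$$1>0.9u_0+\sum_{i<L}|u_i-u_{i+1}|+u_L\ge1.9\max_iu_i.$$

So all $u_i\le0.6$, and (3) yields $\sum_iu_i\le5$.

**Part 3.** The set $T$ contains none of $s,t,t'$, and it has density at most $1/4$ in each layer. By (3), the steps contribute at least $1/15$ of the volume of its layer nodes. Each of its hyperedge nodes has at least a third of its volume on the edge to $s$, and that edge is cut. ∎

### 3.3 From the Layered Graph to Nearest Neighbors

*Proof of Theorem 1.* Multiply all weights, and $F$ and $\omega$ with them, by a large even constant. Lemma 5 remains valid, and every volume is now an admissible size for an expander.

**Removing the Weights.** Replace each node $v$ by a *cloud*: an expander on $\mathrm{vol}(v)$ examples, all with the label of $v$. Replace each edge of weight $w$ by $w$ unit edges between the two clouds, so that every example receives exactly one such edge.

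The resulting graph is simple and 20-regular, and its classes have equal size. It has $n=4\omega+2F=\Theta(LF)$ examples, and $N\le n\le N^2$. Set $m=F-1$, which is $\Theta(n/\log n)$.

For a set $S$ of examples, let $\hat S$ be the set of nodes in whose clouds $S$ has a strict majority. Let $\mu$ be the number of examples on which $S$ differs from the union of those clouds. The set $S$ cuts at least $5\mu$ edges inside clouds. Changing $\mu$ examples affects at most $\mu$ edges between clouds. Hence

$$\mathrm{err}(S)\ge\mathrm{err}(\hat S)+4\mu. \tag{5}$$

The three parts of Lemma 5 now give the required properties.

- In the Yes case, $\mathrm{OPT}\le N^{23\delta}\le n^\varepsilon$.
- In the No case, a feasible $S$ has $\mathrm{err}(\hat S)<F$ and $\mu<F$ by (5). All but $19F=O(n/\log n)$ examples therefore share a label.
- If $|S|\le m/4$, then $\mathrm{vol}(\hat S)\le F/2$. By (5), $\mathrm{err}(S)\ge\mathrm{vol}(\hat S)/15+4\mu\ge|S|/15$.

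**Adding Features.** Greedily color the edges with $O(1)$ colors so that two edges get different colors whenever they share an endpoint or are joined by an edge. Choose vectors $c_e\in\{\pm1\}^D$, one per edge, with pairwise inner products at most $D/40$. By Hoeffding's inequality, a greedy search succeeds with $D=O(\log n)$, and it takes polynomial time.

Use one block of $D$ coordinates per color, and place $c_e$ in the block of its color. The feature vector of an example is the sum of the vectors of its 20 edges. It has squared norm $20D$. Adjacent examples have inner product exactly $D$, and other pairs have inner product at most $D/2$.

Squared distances are thus $38D$ on edges and at least $39D$ elsewhere. So the graph is both the 20-nearest-neighbor graph and a threshold graph of these points. ∎

All edges have the same length. Using the Gaussian weights of [19] in place of unit weights therefore only rescales $m$.

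## 4 A Matching Algorithm

We strengthen the LP (Section 4.1) and round it with minimum cuts (Section 4.2). If this rounding flips too much, we construct a second labeling from the flipped region (Section 4.3). Throughout, $\Lambda=\ln4n>2$, and $\sum_{u,v}$ ranges over ordered pairs.

### 4.1 From the LP to a Stronger LP

The LP solution in Example 1 mixes two labelings, one of which makes far more than OPT flips. To restrict such mixtures, we bound the number of flips *conditioned on the label of any one example*.

For an integer $k$, the system $\mathrm{LP}(k)$ has variables $x_u\in[0,1]$ and $\rho_{uv}$. For all $u,v,w$, it requires

$$0\le\rho_{uv}\le\min(x_u,1-x_v),\quad\rho_{uu}=0,\quad\rho_{uv}-\rho_{vu}=x_u-x_v,\quad\rho_{uw}\le\rho_{uv}+\rho_{vw}, \tag{6}$$

$$\sum_{u,v}W_{uv}\rho_{uv}\le m,\qquad\mathrm{flips}(x)\le k, \tag{7}$$

$$\sum_{v\in Y_0}(x_u-\rho_{uv})\le kx_u,\qquad\sum_{v\in Y_1}(1-x_u-\rho_{vu})\le k(1-x_u). \tag{8}$$

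A feasible labeling $z$ with at most $k$ flips gives the solution $x=z$, $\rho_{uv}=z_u(1-z_v)$. Fix the least integer $k\ge0$ for which $\mathrm{LP}(k)$ has a solution $(x,\rho)$. Then $k\le\mathrm{OPT}$. Also $\mathrm{err}(x)\le m$, because $|x_u-x_v|\le\rho_{uv}+\rho_{vu}$.

The system is invariant under replacing $(y,x,\rho)$ by $(1-y,1-x,\rho^\top)$. Every statement below about label 0 therefore has a counterpart for label 1.

### 4.2 Rounding to a Feasible Solution

The *candidate thresholds* are $1/4$ and the values $\min(x_v,1-x_v)$ that lie in $(0,1/4)$. For a candidate $\tau$, fix label 0 on $\{x<\tau\}$ and label 1 on $\{x>1-\tau\}$. Minimize the error over the remaining labels by a minimum cut.

The smallest candidate fixes only the examples on which $x$ is integral. By (1), it yields a feasible labeling. Let $\tau$ be the largest candidate that does so, and let $z$ be its labeling. Define

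$$R_i=\{v\in Y_i:\ \tau\le|x_v-y_v|<1/4\}.$$

Every example flipped by $z$ has $|x_v-y_v|\ge\tau$. At most $4k$ examples have $|x_v-y_v|\ge1/4$. Hence

$$\mathrm{flips}(z)\le4k+|R_0|+|R_1|. \tag{9}$$

The key lemma covers $R_0$ by small sets. Its cost does not depend on $\tau$, which may be exponentially small.

**Lemma 6.** *In polynomial time, one can find sets $C\subseteq\{x<1/2\}$ with weights $w_C\ge0$ such that:*

1. *every $C$ has $|C\cap Y_0|\le2k$;*
2. *$\sum_{C\ni v}w_C\ge1/8$ for every $v\in R_0$;*
3. *$\sum_Cw_C\,\mathrm{err}(C)\le7m\Lambda$.*

*Proof.* We may assume $R_0\ne\emptyset$, so $\tau<1/4$.

**Step 1: A flow cancels most of the LP cost.** The next candidate after $\tau$ fixes exactly the sets $\{x\le\tau\}$ and $\{x\ge1-\tau\}$, and its minimum cut exceeds $m$. So there is a flow $f$ of value $m$ along paths from the first set to the second. Write it with $f_{uv}=-f_{vu}$ and $|f_{uv}|\le W_{uv}$.

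For any function $\phi$ on $V$, the sum $\sum_{u,v}f_{uv}(\phi_v-\phi_u)$ equals $2m$ times the average increase of $\phi$ along a flow path. Together with (6), this gives

$$\sum_{u,v}f_{uv}\rho_{uv}=-\tfrac12\sum_{u,v}f_{uv}(x_v-x_u)\le-(1-2\tau)m.$$

Let $r_{uv}=W_{uv}+f_{uv}\ge0$. By (7),

$$\sum_{u,v}r_{uv}\rho_{uv}\le2\tau m. \tag{10}$$

**Step 2: A soft clustering.** Let $\beta=2\Lambda/\tau$. For each center $c\in R_0$, put $g_c(v)=e^{-\beta\rho_{cv}}$. Add a dummy center with $g_*\equiv1$. Summing over all centers, define

$$\phi_v=\ln\sum_cg_c(v)\in[0,\Lambda],\qquad p_c(v)=g_c(v)e^{-\phi_v}.$$

Thus $p(v)$ is a probability distribution on the centers.

Put $D_{uv}=\beta\rho_{uv}+\phi_v-\phi_u$. The triangle inequality in (6) gives $p_c(v)\ge e^{-D_{uv}}p_c(u)$ for every $c$. Summing over $c$ shows that $D_{uv}\ge0$. The total variation distance $d_{uv}$ between $p(u)$ and $p(v)$ therefore satisfies $d_{uv}\le1-e^{-D_{uv}}\le D_{uv}$.

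Since $d$ and $W$ are symmetric and $f$ is antisymmetric, (10) gives

$$\begin{aligned}
\sum_c\mathrm{err}(p_c)&=\sum_{u,v}W_{uv}d_{uv}=\sum_{u,v}r_{uv}d_{uv}\le\sum_{u,v}r_{uv}D_{uv}\\
&=\beta\sum_{u,v}r_{uv}\rho_{uv}+\sum_{u,v}f_{uv}(\phi_v-\phi_u)\le4m\Lambda+2m\Lambda.
\end{aligned}$$

**Step 3: Level sets.** For $c\in R_0$, let

$$\psi_c(v)=(1-2x_v)_+\left(p_c(v)-\tfrac1{4n}\right)_+,$$

where $(\cdot)_+$ denotes the positive part. Take the sets $\{\psi_c>t\}$ for $t\in(0,1)$, each weighted by the length of its interval of values $t$. There are $O(n^2)$ such sets, all contained in $\{x<1/2\}$.

If $\psi_c(v)>0$, then $g_c(v)>e^{-\Lambda}$, so $\rho_{cv}<\tau/2\le x_c/2$. Each such $v\in Y_0$ contributes more than $x_c/2$ to the first sum in (8) with $u=c$. All terms of that sum are nonnegative, which proves part 1.

If $v\in R_0$, then $g_v(v)=1$, so $p_*(v)\le1/2$. Hence $\sum_c\psi_c(v)>\frac12(\frac12-\frac14)=\frac18$, which proves part 2.

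Finally,

$$\sum_c|\psi_c(u)-\psi_c(v)|\le\sum_c|p_c(u)-p_c(v)|+2|x_u-x_v|.$$

Thus $\sum_c\mathrm{err}(\psi_c)\le6m\Lambda+2m<7m\Lambda$, and (1) proves part 3. The slack in parts 2 and 3 allows us to approximate each $\psi_c$ from below by nonnegative rationals with polynomially many bits. ∎

### 4.3 Improving a Poor Rounding

If $R_0$ is large, we preserve the labels in part of it and give label 1 to everything else.

**Lemma 7.** *If $|R_0|>900k\Lambda$, one can find in polynomial time a feasible labeling with at most $|Y_0|-|R_0|/(448\Lambda)+2k$ flips.*

*Proof.* Call a set from Lemma 6 *light* if its error is at most $m/2$. The other sets have total weight at most $14\Lambda$.

We build a union $P$ of light sets, starting from $P=\emptyset$. Let $U=R_0\setminus P$. As long as $|U|\ge|R_0|/2$, Lemma 6 gives

$$\sum_{C\text{ light}}w_C|C\cap U|\ge\frac{|R_0|}{16}-28k\Lambda\ge\frac{|R_0|}{32}.$$

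By part 3 of that lemma, some light set $C$ meets $U$ and satisfies

$$|C\cap U|\ge\frac{|R_0|}{224\,m\Lambda}\,\mathrm{err}(C).$$

Add this set to $P$. Stop when $|U|<|R_0|/2$, or when the errors of the chosen sets sum to more than $m/2$.

At termination that sum is at most $m$, so $\mathrm{err}(P)\le m$. Under either stopping rule, $|P\cap R_0|\ge|R_0|/(448\Lambda)$. Since $P\subseteq\{x<1/2\}$, constraint (7) gives $|P\cap Y_1|\le2k$. Give label 0 to $P$ and label 1 to its complement. ∎

### 4.4 Putting Everything Together

The algorithm returns the labeling with the fewest flips among the two constant labelings, the rounding $z$, and the labelings that Lemma 7 provides for $R_0$ and $R_1$ when it applies. All of these are feasible.

*Proof of Theorem 2.* If $\mathrm{OPT}>\sigma$, the majority labeling has excess below $n/2-\sigma$. Suppose that $k\le\mathrm{OPT}\le\sigma$. We show that some candidate makes at most $n/2-\sigma$ flips.

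A constant labeling does so unless both classes have size at most $n/2+\sigma$, which we now assume. If $|R_0|,|R_1|<n/10$, then (9) gives $\mathrm{flips}(z)\le n/5+4\sigma\le n/2-\sigma$. Otherwise, by symmetry, $|R_0|\ge n/10>900k\Lambda$. Lemma 7 then gives at most

$$\frac n2+3\sigma-\frac n{4480\Lambda}\le\frac n2-\sigma$$

flips. ∎

*Proof of Theorem 3.* Each set in Lemma 6 has at most $2k$ examples from each class, so the expansion hypothesis applies to it. Therefore

$$\frac{\gamma|R_0|}8\le\gamma\sum_Cw_C|C|\le7m\Lambda.$$

The same bound holds for $R_1$. With $T=112m\Lambda/\gamma$, inequality (9) gives $\mathrm{flips}(z)\le4\,\mathrm{OPT}+T$.

If $\mathrm{OPT}\le T$, the excess is at most $4T$. Otherwise, $z$ differs from an optimal labeling on a set of at most $6\,\mathrm{OPT}$ examples. Every edge leaving this set is cut by one of the two labelings, so its error is at most $2m$. Its size, and hence the excess, is at most $2m/\gamma$. ∎

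**Complexity Analysis.** Binary search for $k$ solves $O(\log n)$ LPs with $O(n^2)$ variables and $O(n^3)$ constraints. Rounding takes $O(n)$ minimum cuts and a greedy selection among $O(n^2)$ sets. We have not optimized the constants or the running time.

## 5 Related Work

The closest work is iFlipper [19]. Its additive bound is computed from the LP solution and can be nearly $n/2$, as Example 1 shows. Our results concern the worst case and do not conflict with the small gaps observed in its experiments.

Related cut problems are usually approximated by letting the cut grow. Hayrapetyan et al. [9] minimize the size of one side of a bounded-capacity cut. They give bicriteria guarantees and connect the problem to densest subgraph. Räcke's decompositions [17] give logarithmic approximations to the cut under a size constraint [11]. Behbahani et al. [3] minimize a cut subject to a limit on the number of moved nodes. We know of no earlier tight additive bound when the cut limit must be met exactly.

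Earlier hardness results for dense sets include those of Khot and Saket [10], under a subexponential-time assumption, and Manurangsi [13], under ETH. A recent preprint [15] claims NP-hardness of uniform sparsest cut within every constant factor. Conditional on parts of it, Rashkovits [18] obtains constant-factor hardness for densest $k$-subgraph. We use none of these results, since our $\Theta(\log n)$ layers need a polynomial gap in set size.

Several of our tools come from earlier work. Lemma 4 uses the lossless expanders of Guruswami, Umans, and Vadhan [8], whose linear variant was observed by Cheraghchi [4]. Creating a gap from Clique with an algebraic gadget follows the approach of Lin [12]. Expander clouds go back to Papadimitriou and Yannakakis [16]. Constraints (8) are spreading constraints in the style of [2, 6], and our soft clustering is related to exponential-shift clustering [14]. The new step in Lemma 6 is to charge this clustering to the capacities $W+f$, which removes the dependence on $\tau$.

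## 6 Conclusion and Future Work

Unless FPT = W[1], the best worst-case additive guarantee for binary label flipping in polynomial time is $n/2-\Theta(n/\log n)$. A substantially better guarantee must relax the error limit or restrict the instances. Expansion of small sets is one such restriction, and Theorem 3 has the optimal logarithmic factor under the same assumption.

We have not determined the constant in the second-order term. It also remains to decide whether, for all instances with equal class sizes, the number of flips saved over the majority labeling can be approximated within $O(\log n)$. Theorem 2 gives this ratio when $\mathrm{OPT}\le\sigma$, and Theorem 1 rules out $o(\log n)$ unless FPT = W[1].

## A Proof for Lemma 4

We use the following theorem.

**Theorem ([8, Theorem 3.3]).** *Let $E$ be an irreducible polynomial of degree $d$ over $\mathbb F_q$, and let $h\ge2$ and $\ell\ge1$ be integers. For a polynomial $f$ of degree below $d$ and $t\in\mathbb F_q$, put*

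$$\pi_t(f)=\big((f^{h^i}\bmod E)(t)\big)_{0\le i<\ell}\in\mathbb F_q^\ell.$$

*Every set $P$ of at most $h^\ell$ such polynomials satisfies $\sum_t|\pi_t(P)|\ge\big(q-(d-1)(h-1)\ell\big)|P|$.*

We reduce from Multicolored Clique, which is W[1]-hard [7]. The input is a graph $H$ on $\nu$ vertices, properly colored with $\kappa\ge2$ colors. The question is whether $H$ has a $\kappa$-clique.

By adding isolated vertices, assume that $\nu$ is sufficiently large and $\kappa\le\log_2\log_2\nu$. The construction below takes time polynomial in the padded size, with an exponent depending only on $\delta$. A polynomial-time distinguisher would therefore imply FPT = W[1].

**Step 1: Parameters.** Let $B$ be the least power of two with $B\ge(\log_2\nu)^3$. Let $\ell$ be the least integer with $B^\ell\ge\nu$. Put

$$q=B^{2/\delta},\qquad h=q/B,\qquad d=2\ell+1,\qquad\eta=2\ell^2/B,\qquad N=q^{\kappa+\ell+1}.$$

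We have $\ell=\Theta(\log\nu/\log\log\nu)$, so $\kappa=o(\ell)$ and $N=\nu^{2/\delta+o(1)}$. For large $\nu$,

$$h^\ell\ge N^{1-\delta},\qquad\max(\nu^2,2q^\kappa)\le N^\delta,\qquad\eta\le\frac1{4\kappa^2}.$$

The expansion factor in the theorem is at least $(1-\eta)q$.

**Step 2: Hash functions.** Let $K$ be the additive group of polynomials of degree below $d$. It has polynomial size, so $E$ and all the choices below can be found by exhaustive search. Since $q$ and $h$ are powers of two, each $\pi_t$ is additive. Its kernel $K_t$ has index at most $q^\ell$.

We construct a subgroup $G$ of size $q^{\ell+1}$ with $G+K_t=K$ for every $t$. Start from $G=\{0\}$, and consider the sum

$$\sum_t\big([K:G+K_t]-1\big),$$

which is initially below $q^{\ell+1}$. Adding a uniformly random generator halves an index $I$ with probability $1-1/I$ and otherwise leaves it unchanged. This halves the sum in expectation, so some generator at least halves it. After $(\ell+1)\log_2q$ such choices the sum is zero. Enlarge $G$ to the required size if necessary.

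The subgroup $G$ has $q^\ell\ge\nu$ cosets. Identify the vertices $w$ of $H$ with elements of distinct cosets, and choose $g_t(w)\in G\cap(w+K_t)$. For $P\subseteq G\times V(H)$, let

$$\Gamma(P)=\{(t,\ g+g_t(w)):t\in\mathbb F_q,\ (g,w)\in P\}.$$

We claim that

$$|\Gamma(P)|\le N^{1-\delta}\quad\Longrightarrow\quad|\Gamma(P)|\ge(1-\eta)q|P|. \tag{11}$$

The elements $g+w$ are distinct, and $\pi_t(g+g_t(w))=\pi_t(g+w)$. So the theorem gives the conclusion whenever $|P|\le h^\ell$. If $P$ were larger, applying this to a subset of size $h^\ell$ would give $|\Gamma(P)|>N^{1-\delta}$. This proves (11).

**Step 3: The hypergraph.** Let $X=\mathbb F_q^\kappa\times G$, which has $N$ points. For a vertex $w$ of color $i$, a *$w$-line* is a set

$$\{(t_1,\dots,t_\kappa,\ g+g_{t_i}(w)):t_i\in\mathbb F_q\},$$

where $g$ and the other coordinates are fixed. We say that this line has color $i$. For an edge $ww'$ of $H$ with colors $i,j$, a *$ww'$-plane* is a set

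$$\{(t_1,\dots,t_\kappa,\ g+g_{t_i}(w)+g_{t_j}(w')):t_i,t_j\in\mathbb F_q\}.$$

Lines for different vertices, and planes for different edges, are counted separately. The $w$-lines partition $X$, as do the $ww'$-planes. Each $ww'$-plane is a union of $w$-lines and also a union of $w'$-lines.

The hyperedges are the planes, so $r=q^2$ and $\Delta=|E(H)|$. With $R=\binom\kappa2$, put $a=2R-1$ and $b=2q^2$. Each of $a,b,r,\Delta$ is at most $N^\delta$.

**Step 4: A clique gives the Yes case.** Let $w_1,\dots,w_\kappa$ be a clique, indexed by color. The set

$$S=\Big\{\big(t_1,\dots,t_\kappa,\ \textstyle\sum_ig_{t_i}(w_i)\big):t_1,\dots,t_\kappa\in\mathbb F_q\Big\}$$

has $q^\kappa\le N^\delta$ points. It contains $q^{\kappa-2}$ planes for each pair of colors. Hence $b\,e(S)\ge2R|S|>a|S|$.

**Step 5: The absence of a clique gives the No case.** Fix $S$ with $|S|\le N^{1-\delta}$. Applying (11) for each value of the fixed coordinates shows that

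$$\text{any }J\text{ lines of one color inside }S\text{ cover at least }(1-\eta)qJ\text{ points.} \tag{12}$$

Let $e_{ij}$ count the planes with colors $i,j$ inside $S$, and let $S_{ij}$ be their union. Fix a vertex $w$ of color $i$ and the coordinates other than $t_i,t_j$. The corresponding planes inside $S$ are indexed by a set $P$ of pairs $(g,w')$, and the $w$-lines that make them up are indexed by $\Gamma(P)$. These lines are disjoint subsets of $S$, so (11) applies.

Summing over $w$ and the fixed coordinates, we find at least $(1-\eta)q\,e_{ij}$ lines of color $i$ inside $S_{ij}$. By (12),

$$|S_{ij}|\ge(1-\eta)^2q^2e_{ij}. \tag{13}$$

Call a point *ambiguous* if it lies on two lines of the same color that are both inside $S$. If a color has $J$ lines inside $S$, then (12) shows that at most $\eta qJ\le2\eta|S|$ points lie on two of them. So at most $2\kappa\eta|S|$ points are ambiguous.

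Suppose that an unambiguous point lies in every $S_{ij}$. For each color $i$, exactly one line of that color inside $S$ passes through it, say a $w_i$-line. Any plane with colors $i,j$ inside $S$ through this point must then be a $w_iw_j$-plane. Thus $w_1,\dots,w_\kappa$ form a clique, a contradiction.

Every unambiguous point therefore lies in at most $R-1$ of the sets $S_{ij}$. Summing (13) and using $\eta\le1/(4\kappa^2)$ gives

$$(1-2\eta)q^2e(S)\le\sum_{i<j}|S_{ij}|\le(R-1+2\kappa\eta)|S|\le(1-2\eta)\left(R-\tfrac12\right)|S|.$$

Hence $b\,e(S)\le a|S|$. ∎
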